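# Limits of consistent recovery of structure in dynamic networks with summable links

Claude

*Autonomous unpublished manuscript*

***Abstract*— Likelihood scores are known to recover, up to equivalence, the structure of a faithful network of rational dynamic systems. This article determines what remains of that guarantee when the impulse responses of the links are only known to be absolutely summable. We consider stable, faithful Gaussian networks without algebraic loops. When every node has a self-loop, we prove that a property of the graph can be consistently estimated if and only if it depends only on which pairs of nodes have a common ancestor. If the graph is also known to be strongly connected, no non-constant property can be estimated. For each graph with self-loops, any method that is consistent on networks with finite impulse responses returns, on a residual set of networks and along a subsequence of horizons, a graph with every strictly causal edge compatible with those pairs. In the opposite direction, a score-and-search method recovers the equivalence class as soon as the number of edges, or any rate of decay of the impulse responses, is known.**

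## I. Introduction

Methods that reconstruct a dynamic network from its outputs are usually justified by a consistency theorem. Such theorems are available for trees [1], for strictly proper networks [2], and for networks with feedback and direct feedthroughs [3]. Biparva and Materassi [4] treat the last case with a likelihood score that penalizes the number of edges. For faithful networks with rational links, they show that the asymptotic maximizers form the equivalence class of the true graph. Neither their graphs nor their penalty refer to the order of the links. It is therefore natural to ask whether rationality can be replaced by bounded-input bounded-output stability, possibly with a different score or a different method.

Guarantees for links of infinite order typically restrict the memory of the system. The causality tests of [5] assume a rate of decay of the autoregressive coefficients, and the sample complexity bounds of [6] assume geometric decay of the covariances. Truncating an autoregression is known to create spurious edges (see [7]), but this concerns a particular estimator. The lower bounds in [6], [8] apply to all estimators, but they concern the worst case at a finite horizon and do not exclude consistency.

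The closest impossibility results are topological. Sims [9] used category arguments to show the limits of confidence statements in infinite distributed lag models. Dembo and Peres [10] gave a topological criterion for the existence of consistent tests. Boeken et al. [11], building on [12], recently proved that conditional independence has no consistent finite-precision test over unrestricted distributions of i.i.d. data. Our use of Baire's theorem follows these works. They do not determine which features of a linear Gaussian network can be learned.

This article answers that question for *anchored* graphs, a class containing every graph with a self-loop on each node. The main new step is an imitation theorem. Small components with very long delays make the remote past act as a hidden confounder, and we show that they can be tuned to reproduce a prescribed nearby network with additional edges. This yields a necessary and sufficient condition for a property to be learnable, given any prior family of anchored graphs. It also has a consequence for rational networks: even near a fixed network, no sample complexity bound can depend only on edge strengths, faithfulness margins and conditioning.

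Section II describes the models and Section III states the problem. Section IV collects facts on graphical models. Section V contains the main results, and Section VI gives examples.

## II. Generative class of models

Let $\mathcal W$ be the Banach algebra of series $f=\sum_{k\in\mathbb Z}f_kz^{-k}$ with real coefficients and $\|f\|=\sum_k|f_k|<\infty$. Let $\mathcal W_+$ consist of those with $f_k=0$ for $k<0$. The norm of a matrix is the sum of the norms of its entries, and it is submultiplicative. We write $F^*(z)=F(1/z)^T$ and $F^{-*}=(F^{-1})^*$. By the Wiener–Lévy theorem [13], $1/f\in\mathcal W$ if $f\in\mathcal W$ has no zero on the unit circle, and $f^{-1/2}\in\mathcal W$ if $f$ is positive there.

As in [3], [4], a *graph* is a triple $G=(V,E_1,E_2)$ with $V=\{1,\dots,n\}$. The set $E_1$ of feedthrough edges is acyclic. The set $E_2$ of strictly causal edges is arbitrary and may contain self-loops. We set $\dim G=|E_1|+|E_2|$.

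**Definition 1 (Networks with summable links).** *A network is a pair $\mathcal G=(H,D)$, where $D$ is a constant positive diagonal matrix, $H=\sum_{k\ge0}H_kz^{-k}\in\mathcal W_+^{n\times n}$, and $K=I-H$ has an inverse in $\mathcal W_+^{n\times n}$. Its output is the stationary solution of $y=Hy+e$, where $e$ is Gaussian white noise with covariance $D$. The network belongs to $\mathcal M(G)$ if*

- *$(H_0)_{ji}\ne0$ implies $(i,j)\in E_1$, and*
- *$(H_k)_{ji}\neq0$ for some $k\ge1$ implies $(i,j)\in E_2$.*

*It is FIR if only finitely many $H_k$ are nonzero.*

FIR networks are a special case of the rational models of [4]. With the distance $\|H-H'\|+\|D-D'\|$, the set $\mathcal M(G)$ is an open subset of a Banach space. The spectrum
$$\Phi=K^{-1}DK^{-*}\in\mathcal W^{n\times n}$$
depends continuously on $\mathcal G$. On the unit circle its eigenvalues lie in some interval $[\phi_-,\phi_+]$ with $\phi_->0$. Its coefficients are the covariances of $y$. Hence, for fixed $M$, coefficientwise convergence to a spectrum $\Phi$ implies convergence in total variation of the laws of $y(1),\dots,y(M)$.

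Ancestors are taken along $E_1\cup E_2$, and each node is its own ancestor.

**Definition 2 (Dependence relation, anchored graphs).** *We write $i\sim j$ if $i$ and $j$ have a common ancestor, and denote this relation by $U(G)$. The graph is anchored if, whenever $i\sim j$ (including $i=j$), there are nodes $k\sim l$ with $(k,i)\in E_2$ and $(l,j)\in E_2$.*

A graph with a self-loop on every node is anchored. So is a strongly connected graph in which every node has a strictly causal parent. For every network in $\mathcal M(G)$, we have $\Phi_{ij}=0$ if $i\not\sim j$.

## III. Problem statement

A *method* is a sequence of measurable, possibly randomized, functions of $y(1),\dots,y(M)$. Let $\mathcal F$ be a family of graphs, representing prior knowledge, and let $\pi$ be a function on $\mathcal F$. For instance, $\pi(G)$ could be the equivalence class of $G$ or the presence of one edge. We call $\pi$ *learnable on* $\mathcal F$ if some method returns $\pi(G)$ with probability tending to one, for every $G\in\mathcal F$ and every network faithful to $G$ (Definition 4). No uniformity and no rate of convergence are required.

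**Problem.** Determine which functions $\pi$ are learnable on $\mathcal F$.

The following example shows the difficulty in its simplest form.

**Example 1.** *Let $0<a,b<1$ and $L\ge3$, and consider*
$$y_1(t)=a\,y_1(t-L)+e_1(t),\qquad y_2(t)=b\,y_1(t-L+1)+e_2(t),$$
*with noise variances $1-a^2$ and $1-b^2$. Both outputs have unit variance. The only other nonzero covariance at lags up to $L-2$ is $\mathbb E\,y_1(t)y_2(t-1)=ab$. Thus $L-1$ consecutive samples have exactly the law they would have in a network whose only edge goes from node 2 to node 1.*

Here the network changes with the horizon, so Example 1 does not contradict consistency. To do that, we will have to repeat the effect on top of an arbitrary network.

## IV. Basic notions from the theory of graphical models

The hybrid graph $G^h$ of [4] has present nodes $y_i(t)$ and past nodes $y_i^-$. It has an edge $y_i(t)\to y_j(t)$ for each $(i,j)\in E_1$ and an edge $y_i^-\to y_j(t)$ for each $(i,j)\in E_2$. Two graphs are *equivalent* if their hybrid graphs have the same skeleton and the same unshielded colliders.

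**Definition 3 (Separation).** *Fix $j$ and $Z\subseteq V\setminus\{j\}$. Let $R$ consist of all past nodes and the nodes $y_i(t)$, $i\in Z$, and let $a\in R$. The triple $(a,j,Z)$ is d-separated in $G$ if $R\setminus\{a\}$ d-separates $a$ from $y_j(t)$ in $G^h$. It is Wiener-separated if the Wiener filter estimating $y_j(t)$ from $R$ has only zero coefficients on $a$. We write $G\preceq G'$ if every triple d-separated in $G'$ is d-separated in $G$.*

In particular, $G\preceq G'$ when $G$ is a subgraph of $G'$. Wiener separation depends only on $\Phi$.

**Definition 4 (Faithful and coherent networks).** *A network in $\mathcal M(G)$ is faithful to $G$ if every Wiener-separated triple is d-separated in $G$, and $\Phi_{ij}\not\equiv0$ whenever $i\sim j$. It is coherent if $\Phi_{ij}$ has no zero on the unit circle whenever $i\sim j$. The set of coherent networks is $\mathcal C(G)$.*

The first condition is the faithfulness of [4]. The condition $\Phi_{ij}\not\equiv0$ is an addition, and it is also generic. The next three lemmas adapt standard facts; compare [4], [14], [15].

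**Lemma 1.** *Let $G$ be a graph.*

*(a) For every network in $\mathcal M(G)$, d-separated triples are Wiener-separated.*

*(b) For each $D$, the converse holds whenever the free entries of $(H_0,H_1)$ lie outside the zero set of a nonzero polynomial.*

*(c) The faithful networks form an open subset of $\mathcal M(G)$, and the faithful FIR networks are dense.*

*(d) The set $\mathcal C(G)$ is open and nonempty.*

*Proof:* Write $y(t)=\sum_{k\ge1}F_ky(t-k)+\nu(t)$, where $F_k=(I-H_0)^{-1}H_k$. The term $\nu(t)$ is independent of the past and has covariance $\Sigma=(I-H_0)^{-1}D(I-H_0)^{-T}$. The filter of Definition 3 has gain $\beta=\Sigma_{jZ}\Sigma_{ZZ}^{-1}$ on $y_Z(t)$ and gain $(F_k)_{j\cdot}-\beta(F_k)_{Z\cdot}$ on $y(t-k)$. These are the coefficients of the regression of $x_j$ on $(x_Z,u)$ in the static model $x=H_0x+H_ku+e$ on $G^h$, with $u$ standard normal.

In a linear Gaussian model on a directed acyclic graph, d-separation implies conditional independence. The converse holds for all gains and noise variances outside a proper algebraic set [16]. This gives (a). Rescaling the variables allows us to prescribe the noise variances, so the case $k=1$ gives (b).

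Faithfulness asks that finitely many continuous functions of $\mathcal G$ be nonzero, so it is an open condition. For $i\sim j$, the number $\Phi_{ij}(1)$ is a rational function of $H(1)$. It is positive when the free entries of $H(1)$ are small and positive. Truncating $H$ and then perturbing $(H_0,H_1)$ off finitely many proper algebraic sets proves (c).

The set $\mathcal C(G)$ is open because $\|\cdot\|$ dominates the supremum norm. To find an element, assign to the edges positive weights $w$ that are linearly independent over $\mathbb Q$. Give an edge the gain $\epsilon^w$ if it is in $E_1$ and $\epsilon^wz^{-1}$ if it is in $E_2$, and take $D=I$. For small $\epsilon$, the entry $\Phi_{ij}$ is a sum of monomials, one for each pair of directed walks from a common node to $i$ and to $j$.

Let $i\sim j$ with $i\ne j$. A pair of minimal total weight $w_0$ forms a simple path between $i$ and $j$, since otherwise it could be shortened. The number $w_0$ determines the edges of this path, so the pair is unique. Therefore $|\Phi_{ij}|=\epsilon^{w_0}(1+o(1))$ uniformly on the circle as $\epsilon\to0$. The diagonal entries are always positive. ∎

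**Lemma 2.** *Let $(H,D)\in\mathcal M(G)$, let $G'$ be a graph, and fix a topological order of $(V,E_1')$. There is a network $(H',D')$ with the same spectrum such that*

- *$I-H'=T(I-H)$ for a constant matrix $T$, and $\det D'=\det D$;*
- *row $j$ of $H'$ is the Wiener filter estimating $y_j(t)$ from the past and from the present of the predecessors of $j$.*

*If $G\preceq G'$, then $(H',D')\in\mathcal M(G')$. The converse holds if $(H,D)$ is faithful to $G$.*

*Proof:* Factor $\Sigma=J^{-1}D'J^{-T}$, with $J$ unit lower triangular in the given order, and set $T=J(I-H_0)^{-1}$. Then $(I-H')y=J\nu$ is white with covariance $D'$, which gives the stated properties.

In $G'^h$, a node is d-separated from a non-parent predecessor by its other predecessors, with past nodes ordered first. If $G\preceq G'$, Lemma 1(a) shows that the corresponding coefficients of $H'$ vanish. Conversely, if $(H',D')\in\mathcal M(G')$, every triple d-separated in $G'$ is Wiener-separated. By faithfulness it is d-separated in $G$. ∎

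**Lemma 3.** *If $G\preceq G'$, then $\dim G\le\dim G'$, and equality implies that $G$ and $G'$ are equivalent.*

*Proof:* Two nonadjacent nodes of $G'^h$, not both past nodes, are d-separated by the other predecessors of the later one. The same set separates them in $G^h$, so the skeleton of $G^h$ is contained in that of $G'^h$. If the dimensions agree, so do the skeletons. In both graphs, the middle node of an unshielded triple is then a collider exactly when it lies outside this common separating set. If both endpoints are past nodes, it is a collider in both graphs. ∎

## V. Main results

We prove two complementary facts.

- An anchored graph cannot be consistently distinguished from a larger graph with the same dependence relation.
- This is the only obstruction to learning a property of anchored graphs. It disappears when a rate of decay is known.

### A. Imitation by long delays

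It is convenient to allow formal pairs $(K,S)$, with $K$ invertible in $\mathcal W^{n\times n}$ and $S=S^*\in\mathcal W^{n\times n}$. The spectrum of such a pair is $K^{-1}SK^{-*}$. The next lemma trades part of the noise spectrum $S$ for a link with a long delay. The identity behind it is the matrix form of the Poisson kernel expansion.

**Lemma 4.** *Let $X$ be the spectrum of $(K,S)$, and let $C\in\mathcal W^{n\times n}$ satisfy $\|K^{-1}C\|<1$. As $L\to\infty$, the spectrum $X_L$ of*
$$(K-z^{-L}C,\;S-CXC^*)\tag{1}$$
*converges to $X$ coefficientwise.*

*Proof:* Put $B=K^{-1}C$ and $P=I-z^{-L}B$. Then $X_L=P^{-1}(X-BXB^*)P^{-*}$. Since $X-BXB^*=XP^*+PX-PXP^*$, we obtain
$$X_L=P^{-1}X+XP^{-*}-X=X+\sum_{m\ge1}\left(z^{-mL}B^mX+z^{mL}X(B^*)^m\right).$$
Any fixed coefficient of the $m$-th term tends to zero and has norm at most $2\|B\|^m\|X\|$. Dominated convergence completes the proof. ∎

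In the following theorem, the factor $q$ accommodates zeros of the cross-spectra. For a coherent network one can take $q=1$.

**Theorem 1.** *Let $G$ be anchored and let $\mathcal G^\circ=(H^\circ,D^\circ)\in\mathcal M(G)$ have spectrum $\Phi^\circ$. Let $q=q^*\in\mathcal W$ be such that, for all $k\sim l$, we have $q=r_{kl}\Phi^\circ_{kl}$ with $r_{kl}\in\mathcal W$. For every $\eta>0$ there is $\delta>0$ with the following property. If $\Delta=\Delta^*\in\mathcal W^{n\times n}$ satisfies $\|\Delta\|\le\delta$ and $\Delta_{ij}=0$ for $i\not\sim j$, then*
$$\Phi'=\Phi^\circ+q^3\Delta$$
*is a coefficientwise limit of spectra of networks in $\mathcal M(G)$ within distance $\eta$ of $\mathcal G^\circ$.*

*Proof:* Let $K^\circ=I-H^\circ$. The matrix $\Phi'$ is the spectrum of the pair
$$(K^\circ,\;D^\circ+q^3\Theta),\qquad \Theta=K^\circ\Delta (K^\circ)^*.$$
If $a$ is an ancestor of $i$, $b$ is an ancestor of $j$, and $a\sim b$, then $i\sim j$. Hence $\Theta_{ij}=0$ for $i\not\sim j$.

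We apply the transformation (1) at most $n^2$ times, until $S$ is constant and diagonal. Throughout, $(K,S)$ is the current pair and $X$ is its spectrum. The symbol $O(x)$ denotes an element of norm at most $cx$, where $c$ depends only on $G$, $\mathcal G^\circ$, $q$ and the $r_{kl}$. Multiplication by $z^{-L}$ is an isometry, so *these constants do not depend on the delays*. We can therefore fix $\delta$ in advance, small enough for all the estimates below.

*Step 1: off-diagonal entries.* We treat the pairs $i<j$ with $i\sim j$ one at a time, maintaining
$$K=K^\circ+q\,O(\sqrt\delta),\qquad S=D^\circ+q\,O(\delta).\tag{2}$$
The identity $K^{-1}-(K^\circ)^{-1}=K^{-1}(K^\circ-K)(K^\circ)^{-1}$ and $q=q^*$ give $X=\Phi^\circ+q\,O(\sqrt\delta)$.

Choose $k\sim l$ with $(k,i),(l,j)\in E_2$. Since $q=r_{kl}\Phi^\circ_{kl}$, we have $X_{kl}=\Phi^\circ_{kl}(1+u)$ with $u=O(\sqrt\delta)$. Let $C$ have the two entries
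$$C_{ik}=\frac{q\,r_{kl}\,\Theta_{ij}}{\sqrt\delta\,(1+u)},\qquad C_{jl}=\sqrt\delta\,q,$$
and zeros elsewhere. Then
$$(CXC^*)_{ij}=C_{ik}X_{kl}C_{jl}^*=q^3\Theta_{ij}.$$
Thus (1) cancels $S_{ij}$ and $S_{ji}$ exactly and leaves the other off-diagonal entries unchanged. Since $C=q\,O(\sqrt\delta)$, Lemma 4 applies and (2) is preserved. After this step, $S$ is diagonal.

*Step 2: diagonal entries.* We treat the nodes $i$ one at a time, maintaining $K=K^\circ+O(\sqrt\delta)$ and $S=D^\circ+O(\delta)$. Choose $k$ with $(k,i)\in E_2$. Because $\Phi^\circ_{kk}$ is positive on the circle, $X_{kk}=\Phi^\circ_{kk}(1+v)$ with $v=v^*=O(\sqrt\delta)$.

Set $\rho=\delta+2\|S_{ii}-D^\circ_{ii}\|$ and $u=(S_{ii}-D^\circ_{ii})/\rho$. Then $u=u^*$ and $\|u\|\le1/2$. Let $C$ have the single nonzero entry
$$C_{ik}=\sqrt\rho\,(1+u)^{1/2}(1+v)^{-1/2}(\Phi^\circ_{kk})^{-1/2},$$
where the two middle factors are defined by their binomial series. We have $C=O(\sqrt\delta)$ and $(CXC^*)_{ii}=\rho(1+u)$. Thus (1) replaces $S_{ii}$ by the positive constant $D^\circ_{ii}-\rho$ and changes no other entry of $S$.

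*Step 3: choice of the delays.* Fix $M$ and $\epsilon>0$. At each application of (1), once $C$ has been determined, choose $L$ so large that

- the coefficients of the spectrum at lags $|m|\le M$ change by at most $\epsilon$, as Lemma 4 allows;
- the terms of $z^{-L}C$ with nonpositive delay have total norm at most $\epsilon$.

The final pair has the form $(K^\circ-\sum_sz^{-L_s}C_s,\,D)$, with $D$ constant, positive and diagonal. Delete the terms with nonpositive delay from each $z^{-L_s}C_s$. This changes the spectrum by $O(\epsilon)$.

The remaining terms are strictly causal, are supported on $E_2$, and have norm $O(\sqrt\delta)$. By the Neumann series, the resulting $K$ is invertible in $\mathcal W_+^{n\times n}$. We have obtained a network in $\mathcal M(G)$ within distance $\eta$ of $\mathcal G^\circ$. Its covariances up to lag $M$ are within $O(\epsilon)$ of those of $\Phi'$. Since $M$ and $\epsilon$ are arbitrary, the theorem follows. ∎

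### B. A lower bound for all methods

**Theorem 2.** *Let $G$ be anchored, $G\preceq G'$ and $U(G)=U(G')$. Put $\mathcal O=\mathcal M(G)$ if $E_1'\subseteq E_2'$, and $\mathcal O=\mathcal C(G)$ otherwise. Let $A_M$ be events determined by the output of a method at horizon $M$. Suppose that $P(A_M)\to1$ for every FIR network faithful to $G'$. Then:*

*(a) For every nonempty open $\mathcal B\subseteq\mathcal O$, we have $\sup_{\mathcal G}P_{\mathcal G}(A_M)\to1$, where $\mathcal G$ ranges over the FIR networks in $\mathcal B$ that are faithful to $G$.*

*(b) The networks $\mathcal G\in\mathcal O$ that are faithful to $G$ and satisfy $\limsup_MP_{\mathcal G}(A_M)=1$ form a dense $G_\delta$ subset of $\mathcal O$.*

*Proof:* Choose a faithful FIR network $\mathcal G^\circ\in\mathcal B$, and $\eta$ such that $\mathcal B$ contains the closed $\eta$-ball around it. By Lemma 2, its spectrum $\Phi^\circ$ is also that of an FIR network $(H^1,D^1)\in\mathcal M(G')$. We first find an FIR network $\mathcal G'$, faithful to $G'$, whose spectrum $\Phi'$ is covered by Theorem 1.

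Suppose $\mathcal O=\mathcal C(G)$. Take $q=1$ and use Lemma 1(c) to choose $\mathcal G'$ close to $(H^1,D^1)$. Then $\Delta=\Phi'-\Phi^\circ$ is small. It vanishes at pairs $i\not\sim j$ because $U(G')=U(G)$.

Suppose instead that $E_1'\subseteq E_2'$. Take
$$q=\prod_{k\sim l}\left(\Phi^\circ_{kl}\,\det K^\circ\,\det (K^\circ)^*\right),$$
where the product is over ordered pairs. This is a nonzero Laurent polynomial satisfying the hypotheses of Theorem 1. Multiply $q^3$ by a power of $z$ to obtain a polynomial $g$ in $z^{-1}$ with nonzero constant term. Consider
$$\mathcal G'=\left(H^1+g\,(Q_0+Q_1z^{-1}),\,D^1\right),$$
where $Q_0$ and $Q_1$ are small constant matrices supported on $E_1'$ and $E_2'$. Since $E_1'\subseteq E_2'$, this is an FIR network in $\mathcal M(G')$.

The map from $(Q_0,Q_1)$ to the free entries of its first two coefficients is an affine bijection. By Lemma 1(b), we can choose $(Q_0,Q_1)$ arbitrarily small so that Wiener separation implies d-separation in $G'$. By continuity, $\Phi'_{ij}\not\equiv0$ for $i\sim j$. So $\mathcal G'$ is faithful to $G'$. The identity for a difference of inverses gives $\Phi'-\Phi^\circ=q^3\Delta$ with $\Delta\in\mathcal W^{n\times n}$ arbitrarily small. Since $q$ has finitely many zeros on the circle, $\Delta=\Delta^*$, and $\Delta_{ij}=0$ for $i\not\sim j$.

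In both cases, for every $M$, the law of $M$ samples from $\mathcal G'$ is a limit in total variation of laws of networks in $\mathcal B$. By Lemma 1(c), these networks can be taken FIR and faithful. The supremum in (a) is therefore at least $P_{\mathcal G'}(A_M)$, which tends to one.

For (b), let $\mathcal O_m$ be the set of faithful $\mathcal G\in\mathcal O$ such that $P_{\mathcal G}(A_M)>1-1/m$ for some $M\ge m$. This set is open by continuity and dense by (a). The set in (b) is $\bigcap_m\mathcal O_m$, and Baire's theorem applies. ∎

Part (a) involves only rational networks. Edge norms, Wiener filter coefficients, noise variances and the extreme eigenvalues of $\Phi$ are almost constant on a small ball $\mathcal B$. Hence no bound in terms of these quantities can guarantee a horizon at which $G$ is distinguished from $G'$. The orders of the networks in (a) are not bounded as $M$ grows.

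To find the largest graphs to which Theorem 2 applies, let $N(i)=\{k:k\sim i\}$ and
$$E^{\max}=\{(i,j):N(i)\subseteq N(j)\}.$$
This construction is familiar from the study of marginal independence graphs [17].

**Lemma 5.** *We have $E_1\cup E_2\subseteq E^{\max}$. The graphs $(V,E_1,E^{\max})$ and $(V,\emptyset,E^{\max})$ have all self-loops and have dependence relation $U(G)$.*

*Proof:* If $(i,j)$ is an edge, every ancestor of $i$ is an ancestor of $j$, so $N(i)\subseteq N(j)$. Thus both graphs preserve all dependent pairs. The relation $E^{\max}$ is reflexive and transitive. If $k$ is a common ancestor of $i$ and $j$ in either graph, then $k\in N(k)\subseteq N(j)$. Hence $j\in N(k)\subseteq N(i)$, and no new pair appears. ∎

**Corollary 1.** *Suppose a method consistently recovers the equivalence class of every faithful FIR network, and let $G$ be anchored. For a dense $G_\delta$ set of networks in $\mathcal M(G)$, all faithful to $G$, the method returns the class of $(V,E_1,E^{\max})$ with probability tending to one along a subsequence of horizons.*

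*Proof:* Apply Theorem 2(b) with $G'=(V,E_1,E^{\max})$. ∎

This answer is wrong whenever $E_2\ne E^{\max}$. For a strongly connected graph, it contains all $n^2$ strictly causal edges.

### C. Score definition

Let $L=L_M=\lceil\ln M\rceil$. For $L<t\le M$, regress $y_j(t)$ on the variables $y_i(t)$ with $(i,j)\in E_1$ and on $y_i(t-1),\dots,y_i(t-L)$ with $(i,j)\in E_2$. Let $\hat v_j(G)$ be the mean squared residual, and set
$$\hat\ell(G)=-\sum_j\ln\hat v_j(G).$$
Up to an additive constant, this is the normalized conditional log-likelihood term of the score in [4], for FIR links of length $L$. Write $\tau(L)=\sum_{k>L}\|H_k\|$.

**Lemma 6.** *Let $(H,D)$ be faithful to $G^*$, and put $\ell_0=-\ln\det D$. If $G^*\preceq G$, then*
$$\hat\ell(G)=\ell_0+O(\tau(L)^2)+O_P(L/\sqrt M).$$
*Otherwise $\hat\ell(G)\le\ell_0-c+o_P(1)$ for some $c>0$.*

*Proof:* By the Gaussian fourth moment formula, each entry of the sample second moment matrix of $(y(t),\dots,y(t-L))$ has variance at most $2\|\Phi\|^2/(M-L)$. The error of this matrix is therefore $O_P(L/\sqrt M)$ in operator norm. Its expectation has eigenvalues in $[\phi_-,\phi_+]$. Hence each $\hat v_j(G)$ equals the population residual variance times $1+O_P(L/\sqrt M)$.

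Let $(H',D')$ be given by Lemma 2 for a topological order of $G$. For any filter $Q$ using the regressors allowed for node $j$,
$$\mathbb E\,(y_j-Qy)^2=D'_{jj}+\mathbb E\,\big((H'_{j\cdot}-Q)y\big)^2.$$
The last term lies between $\phi_-$ and $\phi_+$ times the sum of the squared coefficients of $H'_{j\cdot}-Q$.

If $G^*\preceq G$, the truncation of $H'_{j\cdot}$ is an allowed filter, and its error is $O(\tau(L)^2)$. Otherwise, $H'$ has a nonzero coefficient that $G$ does not allow. For that row the last term is bounded below by a positive constant, independently of $L$. Since $\det D'=\det D$, both claims follow. ∎

The next theorem is a direct adaptation of [4]. It shows that Theorem 2 is caused precisely by the absence of a known rate of decay.

**Theorem 3.** *Let $\tau_L\to0$ be any positive sequence. Choose $\lambda_M\to0$ such that $\lambda_M/(\tau_{L_M}^2+L_M/\sqrt M)\to\infty$. Consider a network faithful to an arbitrary graph $G^*$, with $\tau(L)=O(\tau_L)$. With probability tending to one, every maximizer of $\hat\ell(G)-\lambda_M\dim G$ is equivalent to $G^*$.*

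*Proof:* By Lemma 6, a graph with $G^*\not\preceq G$ loses a positive constant against $G^*$, while $\lambda_M\to0$. If $G^*\preceq G$ and the graphs are not equivalent, then $\hat\ell(G)-\hat\ell(G^*)=o_P(\lambda_M)$. By Lemma 3, the penalty of $G$ is larger by at least $\lambda_M$. There are finitely many graphs. ∎

Every summable network satisfies the decay condition for some sequence $\tau_L$. Thus each faithful network is recovered by one of these scores, although no method recovers them all.

### D. Characterization of the learnable properties

**Theorem 4.** *Let $\mathcal F$ be a family of anchored graphs. A function $\pi$ is learnable on $\mathcal F$ if and only if*
$$\pi(G)=\pi(G')\quad\text{for all }G,G'\in\mathcal F\text{ with }G\preceq G'\text{ and }U(G)=U(G').\tag{3}$$
*Condition (3) is also sufficient for families that are not anchored.*

*Proof:* Suppose that a method learns $\pi$ and that (3) fails for $G,G'$. Let $A_M$ be the event that the method returns $\pi(G')$. The set $\mathcal O$ is nonempty by Lemma 1(d). Theorem 2(b) then gives a network faithful to $G$ with $\limsup_MP(A_M)=1$, a contradiction.

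Now assume (3), and let the network be faithful to $G^*\in\mathcal F$. Declare $i\sim j$ when a sample covariance between $y_i$ and $y_j$, at some lag $|k|\le L_M$, exceeds $M^{-1/4}$ in absolute value. If $i\not\sim j$, Chebyshev's inequality bounds the probability of this event by $O(L_M/\sqrt M)$. If $i\sim j$, some fixed covariance is nonzero by faithfulness. The estimated relation $\hat U$ therefore equals $U(G^*)$ with probability tending to one.

Let $\hat G$ maximize $\hat\ell$ among the graphs of $\mathcal F$ with dependence relation $\hat U$. If there is none, choose $\hat G\in\mathcal F$ arbitrarily. Since $\tau(L)\to0$, Lemma 6 gives $G^*\preceq\hat G$ with probability tending to one. By (3), $\pi(\hat G)=\pi(G^*)$ with probability tending to one. ∎

**Corollary 2.** *(a) On the family of all anchored graphs, and on the family of all graphs with a self-loop on every node, $\pi$ is learnable if and only if it is a function of $U(G)$.*

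*(b) On the family of strongly connected graphs in which every node has a strictly causal parent, only constant functions are learnable.*

*(c) On any family of graphs of the same dimension, the equivalence class is learnable.*

*Proof:* Every function of $U(G)$ satisfies (3). Conversely, in the families of (a) and (b), condition (3) and Lemma 5 give
$$\pi(G)=\pi(V,E_1,E^{\max})=\pi(V,\emptyset,E^{\max}).$$
The last graph depends only on $U(G)$, and in (b) this relation is always $V\times V$. Part (c) follows from Lemma 3 and the sufficiency of (3). ∎

## VI. Examples

*Feedback between two nodes.* Let both nodes have self-loops. Consider the three graphs whose only other edges are the strictly causal edge $1\to2$, the strictly causal edge $2\to1$, or both. The first two have the same dimension and are not equivalent, so the direction of the link is learnable when feedback is excluded in advance. The first and third are nested and have the same dependence relation. Hence no method consistently decides whether feedback is present.

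*A ring.* A directed ring of $n\ge2$ strictly causal links, without self-loops, is anchored and has $E^{\max}=V\times V$. By Corollary 1, a method that is consistent on FIR networks reports $n^2$ edges instead of $n$, along a subsequence of horizons, for a residual set of such rings.

*A graph that is not anchored.* For a single node, the absence of a self-loop means that the output is white. This can be decided by thresholding sample covariances, as in the proof of Theorem 4. So the necessity of (3) fails without anchoring. We do not characterize the learnable properties of families containing such graphs. Any function that is learnable on all graphs must still satisfy (3) on the anchored ones.

## VII. Conclusion

For faithful Gaussian networks with summable links and anchored graphs, we have characterized the properties of the structure that can be consistently recovered. Without further prior knowledge, they are exactly the functions of the pairwise dependence relation. The consistency guarantee of [4] therefore cannot be extended to all summable links by any method. The likelihood still finds a graph that explains the data; what cannot be decided is whether some of its edges are superfluous. Knowing the number of edges, or any rate of decay of the links, restores consistency.
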